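# Policy Gradient Clips the Spectrum: Extrapolation from a Single Initial State in Unstable Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller trained from one initial state can minimize its training cost while ignoring every other direction of an unstable system. We ask which controller policy gradient selects in this situation, in the underdetermined Linear Quadratic Regulator (LQR) problem of Razin et al. (2024). For normal systems satisfying a non-resonance condition, with small steps and a long horizon, the answer is *spectral clipping*: unstable eigenvalues move radially to the unit circle, and stable ones stay in place. A polynomial horizon suffices for training to pass through a stabilizing controller near the clipped one. For longer horizons, the final controller is within a dimension-independent distance of it. This gives a sharp transition in extrapolation at the stability threshold, and shows that weighting late time steps more heavily makes extrapolation arbitrarily good. Normality is essential. For every system, horizon and weighting, the self-commutator of the system matrix bounds the extrapolation error from below.

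## 1 Introduction

When many controllers fit the initial states seen in training, behavior on other states is decided by the implicit bias of the learning algorithm. Razin et al. (2024) introduced an LQR problem that isolates this effect. They proved that extrapolation requires exploration, and gave two positive results. On a cyclic shift, one tuned gradient step extrapolates well. On a Gaussian system, one small step extrapolates slightly. Neither result identifies the endpoint of training with small steps.

This endpoint matters most when the system is unstable. The training cost is minimized as soon as the training state is mapped to zero, which a rank-one controller achieves. Nothing in the objective requires the unstable modes to be repaired.

> **When one initial state excites many unstable modes, what does policy gradient do to those modes?**

We give three results.

1. **It clips them.** For a non-resonant normal system and a polynomially long horizon, training passes through a stabilizing controller close to $K_{\rm clip}$, the minimum-norm controller with a non-expansive closed loop (Theorem 1). This controller does not depend on the training state.
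2. **It then does little else.** For long horizons, the converged controller is within a universal Frobenius distance of $K_{\rm clip}$, whose own norm can be of order $\sqrt D$ in dimension $D$ (Theorem 2).
3. **Non-normality obstructs this.** A lower bound on the extrapolation error holds for all systems throughout training (Theorem 3). For large Gaussian systems, at least a fraction $1/4+1/\pi\approx0.568$ of the baseline error remains, however unstable the system is.

**Paper organization.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 presents the results, and Section 5 concludes. Longer proofs are in Appendix A.

## 2 Related Work

The closest work is Razin et al. (2024), whose problem and extrapolation measures we use. They showed that policy gradient need not minimize the Euclidean norm among minimizers of the training cost, and left open whether it minimizes something else. In our regime it approximately minimizes that norm under a different constraint, namely non-expansiveness.

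Standard convergence theory for LQR assumes a stabilizing initialization and initial states that span the space (Fazel et al., 2018). Perdomo et al. (2021) and Toso et al. (2025) find stabilizing controllers by changing a discount factor during training. We keep the objective fixed and train on one state. Liu (2026) shows that, with deficient initial covariance, continuous-time policy gradient flows can lose stability. Lutkus et al. (2026) show that minimizers of long multi-step reconstruction losses capture unstable modes. To our knowledge, no earlier work identifies the controller selected in an unstable underdetermined problem.

Two of our ingredients have known origins. Lemma 1 is an instance of the balancedness laws that symmetries impose on gradient flow (Arora et al., 2018). See Cohen-Karlik et al. (2023) and Maoutsa (2026) for recurrent networks, and Wendin & Altafini (2025) for the reading of such laws as conservation of non-normality. Exponential time weights were used by Anderson & Moore (1969) to change the optimal controller. Here they leave the minimizers unchanged and alter only the selection among them.

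## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\rho$ for the spectral radius. Also, $[X,Y]=XY-YX$, and $X_+$ is the positive part of a symmetric matrix. A *contraction* has operator norm at most one. A vector $x$ is *cyclic* for $X$ if $x,Xx,X^2x,\dots$ span the space.

### 3.1 Underdetermined Linear Quadratic Control

Let $D\ge2$ and $A,B\in\mathbb R^{D\times D}$, with $B$ orthogonal. A controller $K$ induces the closed loop $M=A+BK$. Given a finite set $\mathcal S$ of training states that does not span $\mathbb R^D$, the training cost is
$$J=\frac1{|\mathcal S|}\sum_{x\in\mathcal S}\sum_{h=0}^H w_h\|M^hx\|^2,\qquad w_h>0 .$$
Its minimizers are the controllers with $Mx=0$ on $\mathcal S$, whatever the weights. **Unless stated otherwise, $w_h=1$ and $\mathcal S=\{x\}$ with $\|x\|=1$.**

We study the small-step limit of policy gradient, $\dot K=-\nabla_KJ$ with $K(0)=0$. Since $B$ is orthogonal, this is
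$$\dot M=-G,\qquad G:=\nabla_MJ,\qquad M(0)=A,$$
and Frobenius distances between controllers equal those between closed loops.

### 3.2 Quantifying Extrapolation

Let $\Pi$ be the orthogonal projector onto $\mathcal S^\perp$, and let $d=\dim\mathcal S^\perp$. The optimality and cost measures are
$$\mathcal E_{\rm opt}(K)=\frac1d\|M\Pi\|_F^2,\qquad \mathcal E_{\rm cost}(K)=\frac1d\sum_{h=1}^H\|M^h\Pi\|_F^2 .$$
The baseline $K_{\text{no-ext}}$ minimizes the training cost and vanishes on $\mathcal S^\perp$. The *error ratio* of $K$ is $\mathcal E_{\rm opt}(K)/\mathcal E_{\rm opt}(K_{\text{no-ext}})$.

### 3.3 Spectral Clipping

Suppose $A$ is normal, so that $A=\sum_j\mu_ju_ju_j^*$ with $u_j\in\mathbb C^D$ orthonormal. Define
$$\hat\mu_j=\frac{\mu_j}{\max\{1,|\mu_j|\}},\qquad \hat A=\sum_j\hat\mu_ju_ju_j^*,\qquad K_{\rm clip}=B^\top(\hat A-A).$$
The matrix $\hat A$ is obtained by truncating the singular values of $A$ at one. It is therefore real, and
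$$K_{\rm clip}=\arg\min\{\|K\|_F:\|A+BK\|\le1\}.$$

**Definition 1.** The pair $(A,x)$ is *non-resonant* if $A$ is normal and $x$ is cyclic for $\hat A$. It is *$\kappa$-non-resonant* if moreover $\kappa\ge\max\{D,\|A\|\}$, $|u_j^*x|\ge1/\kappa$ for all $j$, and $|\hat\mu_i-\hat\mu_j|\ge1/\kappa$ for all $i\ne j$.

Every non-resonant pair is $\kappa$-non-resonant for some $\kappa$. The condition asks for full exploration in the clipped system. For $\sigma\ge1$, it holds for $\sigma$ times the cyclic shift with $x=e_1$ and $\kappa=\max\{D,\sigma\}$. It also holds almost surely for a nonzero multiple of a Haar orthogonal matrix, with any fixed $x$.

## 4 Analysis of Implicit Bias

### 4.1 Intuition: Long Horizons Conserve Non-Normality

For general $\mathcal S$ and weights, put
$$\Sigma_0=\frac1{|\mathcal S|}\sum_{x\in\mathcal S}xx^\top,\quad P=\sum_{h=0}^Hw_h(M^\top)^hM^h,\quad \Sigma=\sum_{h=0}^Hw_hM^h\Sigma_0(M^\top)^h .$$
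Let $N=\langle G,M\rangle$, and let $Z=[M^\top,M]$ be the self-commutator.

**Lemma 1.** For any training set and weights, the flow exists for all time, $N\ge0$, and
$$\tfrac{d}{dt}\|M\|_F^2=-2N,\qquad [M^\top,G]=2(P\Sigma_0-\Sigma),\qquad \dot Z=4\Sigma-2(P\Sigma_0+\Sigma_0P).$$

*Proof.* Differentiation gives
$$G=2\sum_{h=1}^Hw_h\sum_{i+k=h-1}(M^\top)^kM^h\Sigma_0(M^\top)^i .$$
The $h$-th term of $J$ is homogeneous of degree $2h$, so it contributes $2h$ times its value to $N$. Hence $\|M\|_F$ is non-increasing and the flow is global. The inner sum telescopes in $[M^\top,G]$. Finally, $\dot Z=-[M^\top,G]-[M^\top,G]^\top$. ∎

**Lemma 2** (proof in Appendix A.1)**.** The flow converges to a minimizer $K_{\rm pg}$ of the training cost. Gradient descent with a sufficiently small learning rate $\eta$ also converges, and its limit tends to $K_{\rm pg}$ as $\eta\to0$.

While the training trajectory grows or decays slowly, late time steps dominate the cost, so $N\gg J$. The integral of $N$ is at most $\|A\|_F^2/2$, so the integral of $J$ is small. As long as every mode is excited, $\dot Z$ is of order $J$. A normal closed loop therefore stays nearly normal, and the gradient pushes its outermost eigenvalues inward. This mechanism ends just inside the unit circle, where $N$ stops dominating $J$.

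### 4.2 One Initial State Stabilizes Every Mode

**Theorem 1.** There is a universal constant $C$ such that the following holds. Let $(A,x)$ be $\kappa$-non-resonant, $\ell\ge\kappa^C$ and $H\ge\kappa^C\ell$. Let $t_\ell$ be the first time at which $J\le\ell$. Then
$$\rho\big(M(t_\ell)\big)<1,\qquad \|M(t_\ell)-\hat A\|_F\le\kappa^C\ell^{-2/3}.$$
Consequently,
$$\mathcal E_{\rm opt}(K_{\rm pg})\le\frac{\big(\|\hat A\|_F+\kappa^C\ell^{-2/3}\big)^2}{D-1}.$$
The same conclusions hold when training on any system matrix, normal or not, within Frobenius distance $1/\ell$ of $A$.

*Proof sketch (proof in Appendix A.2).* We bound the total drift of the spectral projectors by $\mathrm{poly}(\kappa)/\ell$. The eigenvalues then move radially up to an error of the same order. Those well inside the disc receive a negligible share of the gradient. ∎

Thus stopping at a threshold on the *training* cost yields a controller that is stabilizing from *every* initial state.

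### 4.3 The Implicit Bias at Convergence

Theorem 1 leaves open whether the rest of training undoes the clipping or goes beyond it. It does neither, up to a bounded correction.

**Theorem 2.** Let $(A,x)$ be non-resonant. For all sufficiently large $H$,
$$\|K_{\rm pg}-K_{\rm clip}\|_F\le10^3 .$$

*Proof sketch (proof in Appendix A.3).* Let $s$ be the length travelled after time $t_\ell$, plus a small offset. An entropy inequality shows that a closed loop which is near a contraction and has large cost must have a large gradient. This keeps $s^2J$ bounded until $J$ reaches a universal constant. A second gradient inequality bounds the remaining length. ∎

The constant is not optimized. It cannot be replaced by a vanishing quantity, since the final closed loop annihilates $x$ and so the distance is at least $\|\hat Ax\|$. For comparison, $\|K_{\rm clip}\|_F^2=\sum_j(|\mu_j|-1)_+^2$, which can grow linearly in $D$.

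**Corollary 1 (transition at the stability threshold).** Let $A=\sigma O$, where $\sigma>0$, $O$ is orthogonal, and $x$ is cyclic for $O$. For all sufficiently large $H$,
$$\left|\sqrt{\frac{\mathcal E_{\rm opt}(K_{\rm pg})}{\mathcal E_{\rm opt}(K_{\text{no-ext}})}}-\min\Big\{1,\frac1\sigma\Big\}\right|\le\frac{1001}{\sigma\sqrt{D-1}} .$$

*Proof.* Write $M_{\rm pg}=A+BK_{\rm pg}$. The error ratio is $\|M_{\rm pg}\|_F^2/(\sigma^2(D-1))$, and $\|\hat A\|_F=\min\{1,\sigma\}\sqrt D$. Apply Theorem 2. ∎

The ratio therefore tends to $\min\{1,\sigma^{-2}\}$ as $H\to\infty$ and then $D\to\infty$. Exploration is complete for every $\sigma$, but a fixed fraction of the error is removed only when $\sigma>1$. This is consistent with the shift example of Razin et al., which uses a specific non-vanishing learning rate.

Instability can also be supplied through the time weights.

**Corollary 2 (extrapolation by reweighting).** Let $A$ be normal, with nonzero eigenvalues of pairwise distinct arguments, and let $x$ be cyclic for $A$. Train with $w_h=\beta^{2h}$, where $\beta>0$. For all sufficiently large $H$,
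$$\mathcal E_{\rm opt}(K_{\rm pg})\le3/\beta^2,\qquad \|A+BK_{\rm pg}\|\le1001/\beta .$$
If $\beta\ge2002$, then $K_{\rm pg}$ is stabilizing and $\mathcal E_{\rm cost}(K_{\rm pg})\le4/\beta^2$.

*Proof.* Up to a change of time, $\beta M$ follows the unweighted flow from $\beta A$. The pair $(\beta A,x)$ is non-resonant. The first bound follows from Theorem 1, using $\|\widehat{\beta A}\|_F^2\le D\le2(D-1)$. The second follows from Theorem 2. If $\|M\|\le1/2$, then $\mathcal E_{\rm cost}\le\frac43\mathcal E_{\rm opt}$. ∎

### 4.4 Extrapolation Requires Normality

**Theorem 3.** For every system, training set, horizon, choice of weights and time $t$,
$$\mathcal E_{\rm opt}(K(t))\ \ge\ \frac1d\operatorname{Tr}\big(\Pi[A^\top,A]\Pi\big)_+ .$$

*Proof.* Since $\Pi\Sigma_0=0$, Lemma 1 gives $\Pi\dot Z\Pi=4\Pi\Sigma\Pi\succeq0$. Hence
$$\Pi M^\top M\Pi\succeq\Pi Z\Pi\succeq\Pi[A^\top,A]\Pi .$$
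The left side is positive semidefinite, so its trace is at least that of the positive part of the right side. ∎

**Corollary 3.** Suppose the eigenvalues of $A$ are nonzero and have pairwise distinct arguments. The following are equivalent.

1. $A$ is normal.
2. For almost every unit training state, the infimum of $\mathcal E_{\rm opt}(K(t))$ over weights, horizons and times is zero.

*Proof.* Almost every $x$ is cyclic, so Corollary 2 gives (1)⇒(2). Under (2), Theorem 3 shows that $[A^\top,A]\preceq0$ on $x^\perp$ for a dense set of $x$. Hence $[A^\top,A]\preceq0$. Its trace is zero, so it vanishes. ∎

**Corollary 4** (proof in Appendix A.4)**.** Let $A$ have independent $\mathcal N(0,\sigma^2/D)$ entries, and fix $\varepsilon>0$ and a sequence $k_D=o(D)$. With probability tending to one, the error ratio of $K(t)$ is at least
$$\frac14+\frac1\pi-\varepsilon ,$$
simultaneously for all training sets of at most $k_D$ states, all weights, all horizons and all times.

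Increasing $\sigma$ thus drives the error ratio to zero for a Haar orthogonal system, but not for a Gaussian one.

**Limitations.**

- Some non-resonance condition is needed, since for $A=\sigma I$ the flow acts only along $x$. We do not determine the limit when $x$ is cyclic for $A$ but several unstable eigenvalues share an argument.
- The horizon in Theorem 2 comes from compactness and is not explicit.
- With constant weights, stability is proved at time $t_\ell$ and not at convergence.
- We do not claim that the constant in Corollary 4 is attained.

## 5 Conclusion

On non-resonant normal systems, small-step policy gradient from one initial state learns the least-norm controller that removes expansion, up to a bounded correction. The amount of extrapolation is set by the unstable part of the spectrum, and time weights can increase it without changing the minimizers of the training cost. For other systems, the self-commutator limits what any such weighting can achieve. Identifying the limit for resonant and strongly non-normal systems remains open.

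## A Deferred Proofs

In A.1–A.3 there is one unit training state and the weights are one. Write $x_h=M^hx$, $a_h=\|x_h\|$ and $L=J-1$. Then
$$G=2\sum_{i,k\ge0,\ i+k+1\le H}(M^\top)^kx_{i+k+1}x_i^\top,\qquad N=2\sum_{h=1}^Hh\,a_h^2. \tag{1}$$
We use Young's inequality for nonnegative sequences:
$$\sum_{i,k}f_i\,g_k\,v_{i+k}\le\|f\|_{3/2}\|g\|_{3/2}\|v\|_{3/2}.$$

### A.1 Proof of Lemma 2

We first show that, whenever $L>0$,
$$\|G\|_F\ge\min\Big\{\sqrt L,\ \frac1{8\|M\|_F}\Big\}. \tag{2}$$
Let $a=(a_1,\dots,a_H)$ and $n=N/(2L)$. Hölder's inequality gives
$$\|a\|_{3/2}^3\le\Big(\sum_h(1+\tfrac hn)a_h^2\Big)^{3/2}\Big(\sum_{h\ge1}(1+\tfrac hn)^{-3}\Big)^{1/2}\le(2L)^{3/2}(n/2)^{1/2}=L\sqrt{2N}.$$
In $x_1^\top Gx$, the terms of (1) with $i=0$ sum to $2L$. By Young's inequality, the others total at most $2\|a\|_{3/2}^3$ in absolute value.

If $N\le1/8$, then $x_1^\top Gx\ge L$. Since $a_1\le\sqrt L$, this gives $\|G\|_F\ge\sqrt L$. Otherwise $\|G\|_F\ge N/\|M\|_F>1/(8\|M\|_F)$. This proves (2).

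Along the flow, $\|M\|_F\le\|A\|_F$ and $\dot L=-\|G\|_F^2$, so $L\to0$. Once $L$ is small, (2) gives $\|\dot M\|_F\le-2\frac d{dt}\sqrt L$. The path therefore has finite length and converges to a minimizer.

For gradient descent, put $r=\|A\|_F+2$. For small $\eta$, every step from the ball $\|M\|_F\le r$ satisfies $L^+\le L-\eta\|G\|_F^2/2$. If also $L\le(8r)^{-2}$, then (2) gives
$$\eta\|G\|_F\le4\big(\sqrt L-\sqrt{L^+}\big).$$
Hence, from an iterate with $\|M\|_F\le r-1$ and $L\le(8r)^{-2}$, the remaining path stays in the ball and has length at most $4\sqrt L$. As $\eta\to0$, the iterates track the flow on any bounded time interval. Taking that interval long proves the claim. ∎

### A.2 Proof of Theorem 1

Here $f\lesssim g$ and $f=O(g)$ mean $|f|\le\kappa^cg$ for a universal $c$. Since $\kappa\ge D\ge2$, numerical constants and the choice of matrix norm are absorbed. The constant $C$ is taken large relative to all these exponents. We assume only $\|M(0)-A\|_F\le1/\ell$.

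**Step 1: a neighborhood with separated eigenvalues.** Let
$$\mathcal B=\Big\{\sum_jz_ju_ju_j^*:\ z_j\text{ lies on the segment }[\hat\mu_j,\mu_j]\Big\}.$$
Projection onto the unit disc is 1-Lipschitz and sends $z_j$ to $\hat\mu_j$. Hence $|z_i-z_j|\ge1/\kappa$ for $i\neq j$.

Let $\mathcal N$ consist of the real matrices within operator distance $\epsilon=1/(8\kappa^2)$ of $\mathcal B$. Take $M\in\mathcal N$ and a nearest point of $\mathcal B$. On the circle $|z-z_j|=1/(2\kappa)$, the resolvent of that point has norm at most $2\kappa$, so the resolvent of $M$ has norm at most $4\kappa$. The Riesz projector $E_j$ of $M$ for this circle satisfies
$$\|E_j-u_ju_j^*\|\le4\kappa\epsilon=\frac1{2\kappa}.$$
This bound also fixes the labels continuously on $\mathcal N$. Thus $M=\sum_j\lambda_jE_j$ has simple eigenvalues. By the Bauer–Fike theorem they are separated by at least $1/(2\kappa)$. Moreover, $\|E_j\|\le2$ and $\|E_jx\|\ge1/(2\kappa)$.

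Integrating $[(z-M)^{-1},Y]=(z-M)^{-1}[M,Y](z-M)^{-1}$ around the circle gives, for every $Y$,
$$\|[E_j,Y]\|\lesssim\|[M,Y]\|. \tag{3}$$
With $\rho=\rho(M)$, we also have $\|M^h\|\lesssim\rho^h\lesssim a_h$. Setting $R_0=\sum_{h=0}^H\rho^{2h}$ and $R_1=\sum_{h=0}^Hh\rho^{2h}$, we obtain
$$R_0\lesssim J\lesssim R_0,\qquad R_1\lesssim N,\qquad \|P\|+\|\Sigma\|\lesssim J. \tag{4}$$

**Step 2: the accumulated cost is small.** Let $t_*$ be the minimum of $t_\ell$ and the first time the flow reaches the boundary of $\mathcal N$. For $t<t_*$ we have $J\ge\ell$, so $R_0\ge2$ and $\rho\ge1/2$. Then (1) and (4) give $\|G\|\lesssim N$.

If $\rho\ge1$, then $R_1\ge HR_0/2$. If $\rho<1$, each term of $R_0$ is at most one, so
$$R_1\ge\sum_{i\ge1}(R_0-i)_+\ge R_0(R_0-1)/2 .$$
In both cases $J\lesssim N/\ell$. Lemma 1 now yields
$$\int_0^{t_*}N\,dt\lesssim1,\qquad \int_0^{t_*}J\,dt\lesssim\ell^{-1},\qquad t_*\lesssim\ell^{-2}. \tag{5}$$
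Since $\|Z(0)\|\lesssim1/\ell$ and $\|\dot Z\|\lesssim J$, we have $\|Z\|\lesssim1/\ell$ on $[0,t_*]$.

**Step 3: the eigenvectors barely move.** Apply (3) with $Y=M^*$, take adjoints, and apply it again with $Y=E_j^*$. This gives $\|[E_j,E_j^*]\|\lesssim1/\ell$.

In an orthonormal basis, any idempotent has the form $E=\left(\begin{smallmatrix}I&b\\0&0\end{smallmatrix}\right)$. The upper right block of $[E,E^*]$ is then $-b$, while $\|E-E^*\|=\|b\|$. Therefore
$$\|E_j-E_j^*\|\lesssim1/\ell. \tag{6}$$
Lemma 1 and (4) give $\|[M,G^\top]\|\lesssim J$. By (3), $\|[E_j^*,G]\|\lesssim J$. Together with (6), this gives $\|[E_j,G]\|\lesssim N/\ell$.

First-order perturbation theory gives
$$\dot E_j=-\sum_{i\ne j}\frac{E_iGE_j+E_jGE_i}{\lambda_j-\lambda_i}.$$
Here $E_iGE_j=E_i[G,E_j]$ and $E_jGE_i=[E_j,G]E_i$, so $\|\dot E_j\|\lesssim N/\ell$. By (5),
$$E_j(t)=u_ju_j^*+O(1/\ell)\qquad(t\le t_*). \tag{7}$$

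**Step 4: the eigenvalues move radially.** By (6),
$$\dot\lambda_j=-\operatorname{Tr}(E_jG)=-\operatorname{Tr}(E_j^*G)+O(N/\ell).$$
Since $E_j^*M^\top=M^\top E_j^*=\bar\lambda_jE_j^*$, formula (1) gives
$$\operatorname{Tr}(E_j^*G)=2\sum_{h=1}^Hh\,\bar\lambda_j^{\,h-1}x^*E_j^*M^hx .$$
Substituting $E_j^*=E_j^*E_j+E_j^*(E_j^*-E_j)$ and using (6), we find
$$\dot\lambda_j=-\alpha_j\lambda_j+O(N/\ell),\qquad \alpha_j=2\|E_jx\|^2\sum_{h=1}^Hh|\lambda_j|^{2h-2}\ge0 .$$
Let $\theta_j(t)=\exp(-\int_0^t\alpha_j)$, which is non-increasing and lies in $(0,1]$. Variation of constants, (5) and (7) give
$$\lambda_j=\theta_j\mu_j+O(1/\ell),\qquad M=\sum_j\theta_j\mu_ju_ju_j^*+O(1/\ell). \tag{8}$$

**Step 5: they stop at the unit circle.** Put $\zeta=\ell^{-2/3}$. Once $\theta_j|\mu_j|\le1-2\zeta$, equation (8) gives $|\lambda_j|\le1-\zeta$, and so $\alpha_j\le8/\zeta^2$. By (5), the integral of $\alpha_j$ from that moment to $t_*$ is $O(\zeta^{-2}\ell^{-2})=O(\zeta)$. Hence, throughout $[0,t_*]$,
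$$\theta_j|\mu_j|\ge|\hat\mu_j|-O(\zeta). \tag{9}$$
By (8) and (9), $M$ stays within $O(\zeta)<\epsilon$ of $\mathcal B$. It never reaches the boundary of $\mathcal N$, so $t_*=t_\ell$.

At time $t_\ell$, (4) gives $R_0\lesssim\ell$. Thus $R_0<H+1$, which forces $\rho<1$. By (8), $\theta_j|\mu_j|\le|\hat\mu_j|+O(1/\ell)$. Combining this with (8) and (9) gives $\|M(t_\ell)-\hat A\|_F\lesssim\zeta$.

The bound on $\mathcal E_{\rm opt}(K_{\rm pg})$ follows because $\|M\|_F$ is non-increasing. ∎

### A.3 Proof of Theorem 2

Let $\psi(L)=\max\{2L,\sqrt L\}$. We first prove two gradient inequalities at infinite horizon, and then transfer them to long finite horizons.

**Lemma 3.** Let $\rho(M)<1$ and $H=\infty$, so that $G=2PM\Sigma$.

1. $\max\{1,\|M\|\}\,\|G\|_F\ge\psi(L)$.
2. If $M$ is within Frobenius distance $s\le1$ of a contraction and $s\|G\|_F\le2J$, then $s^2J\le5e^6<2100$.

*Proof.* Define
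$$Y=P^{1/2}M\Sigma M^\top P^{1/2},\qquad T=\|Y\|_F,\qquad c_h=x_h^\top Px_h=\sum_{i\ge h}a_i^2 .$$
The matrix $GM^\top$ is similar to the symmetric matrix $2Y$. The Frobenius norm dominates the Euclidean norm of the eigenvalues, so
$$\|M\|\,\|G\|_F\ge2T,\qquad T^2=\sum_{i,j\ge1}(x_i^\top Px_j)^2\ge\sum_{h\ge1}c_h^2\ge L^2. \tag{10}$$

*Part 1.* The bound by $2L$ follows from (10). If $T>1/4$, then $2T\ge\sqrt T\ge\sqrt L$, and we are done. Otherwise, note that $\sum_{h\ge1}(x_1^\top Px_h)^2\le TL$. By Cauchy–Schwarz,
$$x_1^\top Gx=2L+2\sum_{h\ge1}(x_1^\top Px_{h+1})(x_h^\top x)\ge2L(1-\sqrt T)\ge L .$$
Since $a_1\le\sqrt L$, this gives $\|G\|_F\ge\sqrt L$.

*Part 2.* Let $f(z)=z\log z$, with $f(0)=0$. Jensen's inequality and the identity $xx^\top=\Sigma-M\Sigma M^\top$ give
$$J\log J\le x^\top f(P)x=\operatorname{Tr}(\Sigma f(P))-\operatorname{Tr}(Y\log P).$$
Since $P\succeq I$, convexity gives $f(P)\preceq f(P-I)+I+\log P$.

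Put $W=P^{1/2}M$, so that $P-I=W^\top W$. Let $F=I+(MM^\top-I)_+$ and $\tilde P=P^{1/2}FP^{1/2}$. Then $WW^\top\preceq\tilde P$. By operator monotonicity of the logarithm,
$$f(P-I)=\lim_{\delta\downarrow0}W^\top\log(WW^\top+\delta I)\,W\preceq W^\top(\log\tilde P)W .$$
As $W\Sigma W^\top=Y$, we obtain
$$J\log J\le J+\operatorname{Tr}(\Sigma\log P)+T\,\|\log\tilde P-\log P\|_F. \tag{11}$$

The exponential metric increasing property (Bhatia, 2007, Section 6.1) states that, for positive definite $P$ and $\tilde P$,
$$\|\log\tilde P-\log P\|_F\le\|\log(P^{-1/2}\tilde PP^{-1/2})\|_F .$$
In our case the right side is $\|\log F\|_F$. This is at most $2\big(\sum_i(\sigma_i(M)-1)_+^2\big)^{1/2}$, which is at most $2s$ by Mirsky's singular value inequality.

It remains to bound the middle term of (11). Put $q=T/J$, and sum below over the indices with $a_h>0$. Jensen's inequality gives
$$\operatorname{Tr}(\Sigma\log P)\le\sum_ha_h^2\log\frac{c_h}{a_h^2}=\sum_ha_h^2\log\frac{c_h^2}{a_h^2}-\sum_ha_h^2\log c_h .$$
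By Jensen's inequality again, (10) and $c_0=J$, the first sum on the right is at most $J\log(J(1+q^2))$. Since $a_h^2=c_h-c_{h+1}$, the second is at least $\int_0^J\log u\,du=J\log J-J$. Substituting into (11) yields
$$J\le e^2(1+q^2)\,e^{2sq}.$$
Finally, $\|M\|\le2$, so (10) gives $sq\le s\|G\|_F/J\le2$. Hence $s^2J\le e^2(1+4)e^4$. ∎

The transfer is a lower semicontinuity argument for gradient norms, in the spirit of Sandier & Serfaty (2004).

**Lemma 4.** Fix $D$, $x$ and $r,\ell\ge1$. For all sufficiently large $H$, every $M$ with $\|M\|_F\le r$ and $J\le\ell$ satisfies the following.

1. $\max\{1,\|M\|\}\,\|G\|_F\ge0.9\,\psi(L)$.
2. If $M$ is within Frobenius distance $s\le1$ of a contraction and $s^2J\ge2100$, then $s\|G\|_F>2J$.

*Proof.* Suppose one statement fails along sequences $H_n\to\infty$ and $M_n$. In case 1, inequality (2) forces $L_n\ge(8r)^{-2}$. In case 2, we have $s_n\ge\sqrt{2100/\ell}$. In both cases the gradients $G_n$ are bounded. Pass to a subsequence with $M_n\to M$ and $G_n\to\tilde G$, and in case 2 also $s_n\to s$.

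The quantities $N_n=\langle G_n,M_n\rangle$ are bounded. By (1), the tails of the costs vanish uniformly, so $J_n\to\sum_{h\ge0}\|M^hx\|^2<\infty$. Let $V$ be the span of the vectors $M^hx$. The restriction $M_V$ has spectral radius less than one. Let $G_V$ be its infinite-horizon gradient, extended by zero on $V^\perp$.

Fix $j\ge0$. For each $M_n$, formula (1) gives
$$x_j^\top G=2\sum_{i+k+1\le H}\langle x_{j+k},x_{i+k+1}\rangle\,x_i^\top .$$
Let $a=(a_0,\dots,a_H)$. Since $\|x_{j+k}\|\le r^ja_k$, Young's inequality bounds the terms with $i+k+1>m$ by
$$2r^j\|a\|_{3/2}^2\,\|a\mathbf 1_{h>m}\|_{3/2}.$$
By Hölder's inequality,
$$\|a\mathbf 1_{h>m}\|_{3/2}\le N_n^{1/2}\Big(\sum_{h>m}h^{-3}\Big)^{1/6}.$$
Thus $\|a\|_{3/2}$ is bounded, and these terms vanish uniformly in $n$ as $m\to\infty$. Passing to the limit termwise gives $(M^jx)^\top\tilde G=(M^jx)^\top G_V$ for every $j$. So $G_V$ is the left projection of $\tilde G$ onto $V$, and $\|G_V\|_F\le\|\tilde G\|_F$.

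Compression to $V$ increases neither the operator norm nor the distance to the set of contractions. The limiting inequalities therefore contradict Lemma 3 applied to $M_V$. ∎

**Completing the proof.** Choose $\kappa$ as in Definition 1, and set $\ell=\kappa^{6C}$ and $r=\|A\|_F+1$. Take $H$ large enough for Theorem 1 and Lemma 4. For $t\ge t_\ell$, define
$$s(t)=\ell^{-1/2}+\int_{t_\ell}^t\|G\|_F\,dt' .$$
Theorem 1 gives $\|M(t)-\hat A\|_F\le s(t)$. Also, $s^2J\le1$ at time $t_\ell$.

Let $t_1\ge t_\ell$ be the first time with $J\le2100$. Suppose $s^2J$ first reaches $2100$ at a time in $(t_\ell,t_1]$. At that time $s\le1$, and part 2 of Lemma 4 gives
$$\tfrac d{dt}(s^2J)=s\|G\|_F\,\big(2J-s\|G\|_F\big)<0 .$$
This is impossible at a first crossing from below. Hence $s(t_1)\le1$.

After $t_1$, use $\|M\|\le1+s$ and part 1 of Lemma 4. While $L>0$,
$$\frac d{dt}\log(1+s)\le\frac{\|G\|_F^2}{0.9\,\psi(L)}=\frac{-\dot L}{0.9\,\psi(L)} .$$
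Since $\int_0^{2100}dL/\psi(L)=1+\frac12\log8400<5.52$, we conclude that
$$1+s(\infty)\le2e^{5.52/0.9}<10^3 .\qquad∎$$

### A.4 Proof of Corollary 4

The ratio of the bound in Theorem 3 to the baseline is invariant under scaling $A$, so take $\sigma=1$. Let $Z_0=[A^\top,A]$. By eigenvalue interlacing, the error ratio is at least
$$\frac{\operatorname{Tr}(Z_0)_+-k_D\|Z_0\|}{\|A\|_F^2}.$$
With probability tending to one $\|Z_0\|$ is bounded, and $\|A\|_F^2/D\to1$ in probability.

By the polar decomposition, $Z_0=W-OWO^\top$, where $W=A^\top A$ and $O$ is an independent Haar orthogonal matrix. These two terms are asymptotically free (Collins & Śniady, 2006), and each has the Marchenko–Pastur limit with $R$-transform $1/(1-g)$. The spectral distribution of $Z_0$ therefore converges in probability to the law of a symmetric variable $\xi$ with $R$-transform $2g/(1-g^2)$ (Nica & Speicher, 2006). It remains to compute $\frac12\mathbb E|\xi|$.

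The Cauchy transform of $\xi$ satisfies $z=1/g+2g/(1-g^2)$. At $z=iy$ with $y>0$, we have $g=-i\gamma$, where $\gamma=\mathbb E\frac{y}{y^2+\xi^2}$. Thus
$$y=\frac{1-\gamma^2}{\gamma(1+\gamma^2)},\qquad \mathbb E\frac{\xi^2}{y^2+\xi^2}=1-y\gamma=\frac{2\gamma^2}{1+\gamma^2},\qquad 0<\gamma<1 .$$
Use $|\xi|=\frac2\pi\int_0^\infty\frac{\xi^2}{y^2+\xi^2}\,dy$, integrate by parts, and substitute $\gamma=\tan\phi$:
$$\mathbb E|\xi|=\frac8\pi\int_0^1\frac{1-\gamma^2}{(1+\gamma^2)^3}\,d\gamma=\frac8\pi\int_0^{\pi/4}\cos2\phi\,\cos^2\phi\,d\phi=\frac12+\frac2\pi .$$
Hence $\operatorname{Tr}(Z_0)_+/D\to\frac14+\frac1\pi$ in probability. ∎
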